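# Limits of Data-driven Speed-Limit Control under Random Ramp Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fooladivanda and Martínez use samples of uncertain ramp flows to design speed limits intended to prevent highway congestion with high probability. We ask when any controller can achieve this in their model. We consider $n$ identical segments over $n$ time slots, started from a uniform uncongested state, with speeds bounded away from zero and from the numerical stability limit. The ramps multiply the flow by bounded i.i.d. factors of mean one and variance $\sigma^2$, and the controller replans every $R$ slots.

If $\sigma^4(R+\log n)\log^2 n$ exceeds a constant, every controller congests the highway with probability tending to one, even if it knows the distribution. If $\sigma^4(R+\log n\log\log n)\log^2 n$ is below another constant, an explicit controller succeeds with probability tending to one, using any sufficiently fine finite set of speed limits. For such a set, the longest highway that can be kept uncongested has length of order $\sigma^{-4}/\log^2(1/\sigma)$ in open loop, and $\exp(\sigma^{-4/3+o(1)})$ under full feedback. The controller rests on a causal analogue of the Leighton–Shor bound, which we prove up to a factor $(\log\log n)^{1/4}$.

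## I. Introduction

A predictive controller can fail because it has too few samples, or because its optimization is solved poorly. It can also fail because no admissible control exists. Only the last obstacle survives better data and better algorithms, so it sets the limit on how far a method can be improved.

We determine this limit, up to an iterated logarithm, for a homogeneous case of the speed-limit problem of Li, Fooladivanda and Martínez [1]. They extend the cell transmission model [2] by ramps that carry random fractions of the mainline flow. They optimize an open-loop plan against a Wasserstein ambiguity set and recompute it periodically. Their certificate presupposes that the law of the controlled trajectory is supported on the uncongested set. We ask when that set can be given even a constant probability.

Earlier work on freeway control gives exact convex relaxations [3], robust counterparts [4] and approximations of rare-event chance constraints [5]. Limits that grow with network size are known for variances under local linear feedback [6]. We are not aware of a corresponding result for congestion probabilities under arbitrary speed-limit policies.

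The closest results are in probability. With a constant speed limit, the density in [1] is the partition function of a directed polymer, for which the scale $\sigma^{-4}$ is well known [7], [8]. A speed-limit plan, however, chooses the transition probabilities of the polymer freely in space and time.

Feedback leads instead to the exponent $3/4$ of planar minimax matching [9], [10]; see [11] for an elementary proof of the related upright bound. The same exponent gives the correlation length $\exp(\Theta(\sigma^{-4/3}))$ of the zero-temperature random field Ising model [12], [13]. These results concern additive noise, and the two-sided upper bounds use the whole noise field at once. Our controller must be causal, and it influences the amplitude of the noise. Related online problems include one-sided matching in bin packing [10] and the expected cost of dynamic matching on a line [14].

*Statement of Contributions.* Under the assumptions of Section II:

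1. We prove that congestion is unavoidable above an explicit threshold in the noise level, the length and the replanning period, for any amount of data (Section III).
2. We balance random sources on a line causally, with all buffers and flows of order $(\log n)^{3/4}(\log\log n)^{1/4}$ (Section IV).
3. We construct a policy that meets the threshold up to a constant when $R\ge\log n\log\log n$, and up to a factor of order $\log\log n$ otherwise (Section V).

All proofs are in the Appendix.

*Notation.* We write $L=\log n$ and $x^+=\max\{x,0\}$. The norm $|\cdot|$ is Euclidean, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meanings. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters $a,b,v,\rho_\circ,w,\bar f,B$ below. Terms $o(1)$ vanish as $n\to\infty$, uniformly in all other data. Throughout, $n$ is large.

## II. Problem Formulation

### A. Traffic Model

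Consider identical segments $e=1,\dots,n$ and slots $t=0,\dots,n-1$. Choose units in which the segment length, the slot length and the jam density equal one. Segment $e$ has density $\rho_e(t)$, speed limit $u_e(t)\in\Gamma$ and outflow $f_e(t)=u_e(t)\rho_e(t)$. The mainline inflow is $f_0(t)=\omega$. The dynamics of [1] are
$$\rho_e(t+1)=\rho_e(t)-f_e(t)+\kappa_e(t)f_{e-1}(t).\tag{1}$$
Here $\kappa_1=1$. For $e\ge2$, the factor $\kappa_e=(1-r^{\rm o}_{e-1})/(1-r^{\rm in}_e)$ combines the off-ramp and on-ramp fractions. With capacity $\bar f$ and backward wave speed $w$, the no-congestion and admissibility constraints of [1] are
$$\rho_e(t)\le\frac{w}{w+u_e(t)},\qquad \kappa_e(t)f_{e-1}(t)\le\min\{\bar f,\;w(1-\rho_e(t))\},\tag{2}$$
the second being imposed for $e\ge 2$.

**Assumption II.1 (Uncongested nominal state).** The set $\Gamma$ is a nonempty closed subset of $[a,b]$, where $0<a<b<1$. Initially $\rho_e(0)=\rho_\circ>0$ for all $e$. The inflow is $\omega=v\rho_\circ$, with $v\in(a,b)$ and $\omega<\min\{\bar f,w(1-\rho_\circ)\}$.

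**Assumption II.2 (Balanced independent ramps).** For $e\ge2$, $\kappa_e(t)=1+\sigma\zeta_e(t)$. The $\zeta_e(t)$ are i.i.d. with mean zero, variance one and $|\zeta_e(t)|\le B$, and $0<\sigma\le1/(2B)$.

The mean-one condition excludes geometric growth or decay of the mean flow along the road. Any congestion is therefore caused by fluctuations.

### B. Policies and Main Result

Let $\mathcal F_0$ contain arbitrary training data and random seeds, independent of $\zeta$. Let $\mathcal F_t$ also contain all $\zeta_e(s)$ with $s<t$. For $1\le R\le n$, a *policy of period $R$* makes $u(t)$ measurable with respect to $\mathcal F_{R\lfloor t/R\rfloor}$. It may depend on the law of $\zeta$ and use unlimited computation. Thus $R=1$ is full feedback and $R=n$ is open loop.

Let $p(n,R,\sigma)$ be the supremum, over these policies, of the probability that (2) holds in every segment and slot.

**Theorem II.1 (Threshold for congestion elimination).** Under Assumptions II.1 and II.2, there are constants $c,C,\Delta>0$ with the following properties.

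(i) If $\sigma^4(R+L)L^2\ge C$, then $p(n,R,\sigma)=o(1)$.

(ii) If $\sigma^4(R+L\log L)L^2\le c$, and every point of $[a,b]$ is within $\Delta$ of $\Gamma$, then $p(n,R,\sigma)=1-O(1/n)$.

The mesh $\Delta$ does not depend on $n$, $R$ or $\sigma$, so one finite set $\Gamma$ serves in all cases. Taking $R=n$ and $R=1$ gives the following.

**Corollary II.1 (Longest uncongested highway).** Fix $\beta\in(0,1)$ and a set $\Gamma$ as in (ii). Let $n_{\rm ol}$ and $n_{\rm fb}$ be the largest $n$ with $p(n,n,\sigma)\ge1-\beta$ and $p(n,1,\sigma)\ge1-\beta$, respectively. For all sufficiently small $\sigma$,
$$\frac{c\,\sigma^{-4}}{\log^2(1/\sigma)}\le n_{\rm ol}\le\frac{C\,\sigma^{-4}}{\log^2(1/\sigma)},\qquad \frac{c\,\sigma^{-4/3}}{\log^{1/3}(1/\sigma)}\le\log n_{\rm fb}\le C\sigma^{-4/3}.$$

**Remark II.1 (Consequence for data-driven design).** Part (i) holds for every sample size, ambiguity set and solution algorithm. Beyond the open-loop threshold, no plan satisfies the support condition of [1], even approximately. The statements are asymptotic and the constants are not optimized, so they do not conflict with the experiments of [1] on 5 and 26 segments.

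### C. A Truncated System

In the proofs we replace (1) by
$$\rho_e(t+1)=\hat\rho_e(t+1)+\xi_e(t),\qquad \hat\rho_e(t+1)=\rho_e(t)-f_e(t)+f_{e-1}(t).\tag{3}$$
Here $\xi_1=g_1=0$ and, for $e\ge2$,
$$\xi_e(t)=\sigma g_e(t)\zeta_e(t),\qquad g_e(t)=\min\{1,f_{e-1}(t)\}.$$
Densities remain nonnegative, and (1) and (3) agree until a density exceeds one. Hence the event
$$\Omega=\{\rho_e(t)\le1\text{ for all }e\text{ and all }t\le n-1\}$$
is the same in both systems. It contains the event that (2) always holds.

## III. Limits on Congestion Elimination

Part (i) of Theorem II.1 combines two obstructions.

### A. Arbitrary Feedback

The first obstruction is a line in space-time across which too many vehicles must pass. We find it by repeatedly attaching thin triangles that contain excess ramp inflow. This geometry is that of the lower bounds in [10], [12], with the quadratic slope penalty used in [13].

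The new difficulty is that a controller can suppress the noise in a region by emptying it. We therefore follow only lines that already carry much traffic. We then use the next lemma, which allows the amplitudes $g$ to be chosen adaptively.

**Lemma III.1 (Fluctuations with controlled amplitudes).** Let $\alpha_1,\dots,\alpha_m$ be deterministic nonnegative arrays indexed by $(e,t)$, with
$$|\alpha_k|\le1,\qquad|\alpha_k|_\infty\le1/B,\qquad\Big|\sum_k\alpha_k\Big|^2\le3m.$$
Set $z_k=\sum_{e,t}\alpha_kg\zeta$ and $\nu_k=\sum_{e,t}\alpha_k^2g^2$. For every $c_0>0$ there is $c_1=c_1(c_0,B)>0$ such that, under any policy,
$$\mathbb P\Big(\sum_k\nu_k\ge c_0m,\ \sum_kz_k^+\le c_1m\Big)\le2e^{-c_1m}.$$

**Proposition III.1 (Limit of feedback).** There is a constant $\lambda\ge1$ such that $\sigma^4L^3\ge\lambda^4$ implies $\mathbb P(\Omega)=o(1)$ under every policy.

### B. Periodic Replanning

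The second obstruction arises before the first update. A plan that avoids congestion can mix traffic only over about $\sqrt\tau$ segments in $\tau$ slots. We show this with backward walks, an instance of Siegmund duality [15].

This leaves many space-time tubes of area about $\tau^{3/2}$. A slight bias of the ramps in one tube causes congestion, yet the bias is undetectable when the tube is unknown. Changes of measure in diffusive tubes are used for homogeneous polymers in [8], and the detection argument is a standard second-moment method [16].

**Proposition III.2 (Limit between updates).** There is a constant $C_1$ such that $\sigma^4L^3\le\lambda^4$ and $\sigma^4RL^2\ge C_1$ imply $\mathbb P(\Omega)=o(1)$ under every policy of period $R$.

The two propositions give Theorem II.1(i) with $C=\lambda^4+C_1$.

## IV. Causal Balancing of Random Sources

Suppose that each node of a line receives a signed random load in each round. The load must be stored or passed along the line, and both storage and flow should stay small.

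**Theorem IV.1 (Causal balancing).** Let $(\mathcal G_k)$ be a filtration. For $0\le k<n$, let $\eta(\cdot,k)\in\mathbb R^n$ be $\mathcal G_{k+1}$-measurable, with
$$\mathbb E\big[e^{\langle h,\eta(\cdot,k)\rangle}\mid\mathcal G_k\big]\le e^{s^2|h|^2/2}\qquad\text{for all }h\in\mathbb R^n.$$
There is a rule, depending only on $n$, that determines $q(\cdot,k)$ and $r(\cdot,k+1)$ from the loads of rounds $0,\dots,k$, such that $r(\cdot,0)=0$, $q(0,\cdot)=0$ and
$$r(i,k+1)=r(i,k)+q(i-1,k)-q(i,k)+\eta(i,k),\qquad 1\le i\le n.\tag{4}$$
With probability $1-O(1/n)$, all $|r(i,k)|$ and $|q(i,k)|$ are at most $CsL^{3/4}(\log L)^{1/4}$.

We view $(q,r)$ as a planar vector field with divergence $\eta$ and build it from $O(L)$ dyadic scales. With isotropic pieces, our estimates would give only $CsL$. Instead, each scale moves its load forward in time along a thin strip orthogonal to the field of the coarser scales. Its large component then changes the length of the total field only to second order.

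**Remark IV.1 (Optimality of the exponent).** For independent standard Gaussian loads, the expected maximum of $\sum_{A}\eta/|\partial A|$ over connected subsets $A$ of an $n\times n$ box is of order $L^{3/4}$ [12, Theorem 1.6]. Here $\partial A$ is the edge boundary. Summing (4) over $A$ shows that even a noncausal rule has expected maximum at least $cL^{3/4}$.

## V. A Speed-Limit Policy near the Threshold

Divide the road into blocks of $R$ consecutive segments, and time into epochs $kR\le t<(k+1)R$. Let $m^k(t)$ be the noise-free prediction from the measured state $\rho(kR)$ under the plan for epoch $k$. At time $kR$ the policy takes three steps. It needs no training samples.

**Step 1: (Balancing the prediction error)** Set $\chi(k)=\rho(kR)-m^{k-1}(kR)$, with $\chi(0)=0$, and
$$\eta(i,k)=\frac1R\sum_{e\in\text{block }i}\chi_e(k).$$
Entries beyond the road or the horizon are zero. Apply Theorem IV.1, and define the targets $\rho^*_e(k)=\rho_\circ+r(i,k)$ for $e$ in block $i$.

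If an entry of $\chi(k)$, $q(\cdot,k)$ or $r(\cdot,k+1)$ exceeds $\Delta$ in absolute value, the policy *aborts*. It then uses a fixed speed, and all later loads $\eta$ are defined to be zero.

**Step 2: (Reference flows)** For this epoch, set
$$f^*_e=\omega+\frac1R\sum_{j\le e}\big[\rho^*_j(k)+\chi_j(k)-\rho^*_j(k+1)\big].\tag{5}$$

**Step 3: (Rounding to $\Gamma$)** For the successive slots of the epoch, let $u_e(t)$ be a point of $\Gamma$ nearest to $(f_e^*-d_e(t))/m^k_e(t)$, and update
$$d_e(t+1)=d_e(t)+u_e(t)m_e^k(t)-f_e^*.\tag{6}$$
Here $d_e(0)=0$ and $d_0\equiv0$. The rounding errors $d_e$ are carried from one epoch to the next.

The next lemma controls the error within an epoch. Its proof is Nash's energy argument [17].

**Lemma V.1 (Prediction error).** Let $0\le t_1-t_0\le R$, and let the speeds on $[t_0,t_1)$ be $\mathcal F_{t_0}$-measurable. Suppose that the noise-free prediction $m$ from $\rho(t_0)$ has all entries in $[\rho_\circ/2,1]$ on $[t_0,t_1]$. Then, for all $h\in\mathbb R^n$,
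$$\mathbb E\big[e^{\langle h,\rho(t_1)-m(t_1)\rangle}\mid\mathcal F_{t_0}\big]\le\exp\big(C\sigma^2\min\{R|h|^2,\ \sqrt R\,|h|_1^2\}\big).$$

**Proposition V.1 (Guarantee of the policy).** For a sufficiently small constant $\Delta$, under the hypotheses of Theorem II.1(ii), this policy satisfies (2) everywhere with probability $1-O(1/n)$.

## VI. Conclusions

For a homogeneous highway with balanced independent ramps, two quantities decide whether speed limits can prevent congestion. The first, $\sigma R^{1/4}L^{1/2}$, is the error accumulated between updates. The second, $\sigma L^{3/4}$, remains under any feedback. More data reduces neither.

Our conditions match up to constants for $R\ge L\log L$. For shorter periods a factor of at most order $\log L$ remains between them, and we have not removed it. Whether part (ii) of Theorem II.1 holds for coarse sets of speed limits is also left open.

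## Appendix

### Proof of Lemma III.1

Reveal the variables $\zeta_e(t)$ one at a time, in order of $t$. The amplitudes $g\in[0,1]$ are predictable, so the partial sums of each $z_k$ form a martingale with increments at most one.

Stop each martingale when its absolute value first exceeds $H$. Any signed sum of the stopped martingales has increments at most $B\sum_k\alpha_k$. By Azuma's inequality and a union over signs, the sum of their absolute values exceeds $Hc_0m/2$ with probability at most
$$2^m\exp\big(-H^2c_0^2m/(24B^2)\big).$$
Choose $H=H(c_0,B)$ so that this is at most $e^{-m}$. Outside this event, at most $c_0m/2$ martingales are stopped. Since $\nu_k\le1$, the others have total $\nu_k$ at least $c_0m/2$ whenever $\sum_k\nu_k\ge c_0m$.

Let $\psi(x)=x+\sqrt{1+x^2}-1$. It is convex and $2$-Lipschitz, with $\psi(0)=0$ and $\psi(x)\le2x^+$. Put $h=\min_{|x|\le H+1}\psi''(x)>0$.

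Take the Doob decomposition of $\sum_k\psi(z_k)$ for the original martingales. Every $k$ contributes a nonnegative amount to the compensator, and every $k$ that is never stopped contributes at least $h\nu_k/2$. On the event considered, the compensator is thus at least $hc_0m/4$.

The martingale part has increments at most $4B\sum_k\alpha_k$. By Azuma's inequality it is at least $-hc_0m/8$, except with probability $e^{-c'm}$ for some $c'=c'(c_0,B)>0$. Then $\sum_kz_k^+\ge hc_0m/16$, which proves the lemma. ∎

### Proof of Proposition III.1

We will choose an integer $M\ge2$ first and $\lambda$ afterwards. Put $\varepsilon=\lambda^2/(\sigma L)^2$, so that
$$L^{-2}\le\varepsilon\le L^{-1/2},\qquad\sigma\sqrt\varepsilon=\lambda/L.$$
Let $J=\lfloor\log(n-1)/(2\log(2M))\rfloor$ and $\ell_j=(2M)^{2J-j}$ for $0\le j\le J$. Then $\ell_0\le n-1$ and $\ell_J\ge\sqrt{n-1}/(2M)$.

**Step 1: (Traffic across a cut)** Let $\Phi_e(t)=\sum_{s<t}f_e(s)$ and $\Xi_e(t)=\sum_{s<t}\xi_e(s)$. Extend $\rho,\Phi,\Xi$ to real times by linear interpolation. By (3),
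$$\rho_e+\Phi_e-\Phi_{e-1}=\rho_\circ+\Xi_e.$$
For times $\gamma(x),\dots,\gamma(y)$, telescoping gives
$$\begin{aligned}F(\gamma)&:=\sum_{e=x}^{y-1}\big[\rho_e(\gamma(e))+\Phi_e(\gamma(e))-\Phi_e(\gamma(e+1))\big]\\&=\rho_\circ(y-x)+\sum_{e=x}^{y-1}\Xi_e(\gamma(e))+\Phi_{x-1}(\gamma(x))-\Phi_{y-1}(\gamma(y)).\end{aligned}\tag{7}$$

A *cut* $S$ is an affine function $\gamma\ge0$ on an interval $[x,y]$ with integer endpoints. If its slope is $s$, its *score* is
$$\Pi(S)=\frac{F(\gamma)}{y-x}-\frac{s^2}{\rho_\circ}.$$
On $\Omega$, each $\Phi_e$ is $1$-Lipschitz. Since $|s|-s^2/\rho_\circ\le\rho_\circ/4$, we get
$$\Pi(S)\le\frac1{y-x}\sum_{e=x}^{y-1}\rho_e(\gamma(e))+\frac{\rho_\circ}4\le\frac54.\tag{8}$$
Moreover, $\Pi(S)\ge0$ implies $s^2\le1+|s|$, hence $|s|\le2$.

**Step 2: (A tree of cuts)** The root is $\gamma=0$ on $[2,2+\ell_0]$ and has score $\rho_\circ$. A cut of depth $j<J$ has length $\ell_j$. Split it into $M$ pieces of length $2\ell_{j+1}$. On each piece, add to $\gamma$ a *tent* with slopes $\pm\varepsilon$ that vanishes at the ends of the piece.

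The $4M$ children are the two halves of each piece and the two sides of each tent. The tree is deterministic, has $O(n)$ cuts, and lies in the time range $[0,\varepsilon n]$.

For a tent, let $\phi(e,t)$ be the length of the part of $[t,t+1]$ that lies between its base and its roof at $e$. Then $\sum\phi=\varepsilon\ell_{j+1}^2$. Put $\alpha=\phi/(\sqrt\varepsilon\,\ell_{j+1})$, and define $z$ and $\nu$ as in Lemma III.1.

By (7), raising a piece to its roof increases $F$ by $\sum\phi\xi=\sigma\sqrt\varepsilon\,\ell_{j+1}z$. It increases the mean squared slope on that piece by $\varepsilon^2\le1/L$. Average the scores of the children obtained by raising no piece, and then of those obtained by raising exactly the pieces with $z>0$. The best child $S'$ of $S$ therefore satisfies
$$\Pi(S')-\Pi(S)\ge\max\Big\{0,\ \frac{\lambda}{2ML}\sum_{\text{tents of }S}z^+-\frac1{\rho_\circ L}\Big\}.\tag{9}$$

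**Step 3: (The tents cannot be emptied)** Set $c_0=(a\rho_\circ^2/10)^2$. We claim that, on $\Omega$ and outside an event of probability $o(1)$, every cut $S$ of depth $j<J$ with $\Pi(S)\ge\rho_\circ$ satisfies
$$\sum_{\text{tents of }S}\nu\ge c_0M.\tag{10}$$

For $0\le h\le\varepsilon\ell_{j+1}$, consider $\sum_e[\Xi_e(\gamma(e)+h)-\Xi_e(\gamma(e))]$. This is a combination of the $\xi$ with coefficients in $[0,1]$ whose sum is at most $\varepsilon\ell_j^2$. By Azuma's inequality, its absolute value exceeds $\rho_\circ\ell_j/8$ with probability at most $2\exp(-cL^2/\lambda^2)$. Take a union over all cuts and all $h\in n^{-1}\mathbb Z$ in this range. The sum is $\ell_j$-Lipschitz in $h$, so the bound $(\rho_\circ/8+o(1))\ell_j$ holds for all $h$.

By (7), shifting $S$ upward by $h$ then lowers its score by at most $\rho_\circ/8+o(1)$. By (8), the mean density on each shifted cut is at least $\rho_\circ/2$.

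Integrate over $0\le h\le h_0:=\rho_\circ\varepsilon\ell_{j+1}/4$. The tents have height at least $h_0$, except on a fraction $\rho_\circ/4+o(1)$ of the segments. Densities are at most one, so the integral of the density over the tents is at least
$$(\rho_\circ/4-o(1))\,h_0\ell_j=(\rho_\circ^2/8-o(1))A,\qquad A:=M\varepsilon\ell_{j+1}^2 .$$

All slopes are bounded. Passing to integer times and shifting $e$ by one therefore changes this quantity by $O(\ell_j)=o(A)$. On $\Omega$ we have $g_e(t)\ge a\rho_{e-1}(t)$, so the $M$ tents together satisfy $\sum\phi g\ge(a\rho_\circ^2/8-o(1))A$. They occupy $(1+o(1))A$ sites. Cauchy–Schwarz gives $\sum\phi^2g^2\ge c_0A$, which is (10).

**Step 4: (The best branch)** Fix a branch from the root to depth $J$. It has $m=JM$ tents, each with $|\alpha|\le1$ and $|\alpha|_\infty=o(1)$.

The tents at depth $j$ are disjoint. Their sum $\alpha^{(j)}$ satisfies
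$$|\alpha^{(j)}|_\infty\le\frac1{\sqrt\varepsilon\,\ell_{j+1}},\qquad|\alpha^{(j)}|_1=M\sqrt\varepsilon\,\ell_{j+1}.$$
Hence $\langle\alpha^{(j)},\alpha^{(j')}\rangle\le M2^{-|j-j'|}$ and $|\sum_j\alpha^{(j)}|^2\le3m$. Thus Lemma III.1 applies.

Choose $M$ with $c_1M\ge1+\log(4M)$. With probability at least $1-2e^{-J}$, the event in the lemma occurs on none of the $(4M)^J$ branches.

Suppose that $\Omega$ holds and neither exceptional event occurs. Follow the best child at every depth. By (9), the scores stay at least $\rho_\circ$. So (10) holds along this branch, and $\sum z^+>c_1JM$. Summing (9) and using (8),
$$\frac54\ge\frac JL\Big(\frac{\lambda c_1}2-\frac1{\rho_\circ}\Big).$$
Since $J/L\to1/(2\log(2M))$, this is false for a large constant $\lambda$. Hence $\mathbb P(\Omega)=o(1)$. ∎

### Proof of Proposition III.2

Suppose that $\mathbb P(\Omega)\ge p_0>0$ along a sequence of instances with $n\to\infty$. After conditioning on $\mathcal F_0$, we may assume that the speeds in the first $R$ slots are deterministic. Define
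$$D=\frac{32}{a\rho_\circ},\qquad C_3=\frac{128e^D}{a\rho_\circ},\qquad\tau=\Big\lceil\frac{C_2}{\sigma^4L^2}\Big\rceil,\qquad W=\lceil C_3\sqrt\tau\rceil.$$
The constant $C_2$ is chosen in Step 3, and $C_1=16C_2$. The hypotheses give
$$\tau\le R/8\le n/8,\qquad \sqrt{C_2}/L\le\sigma^2\sqrt\tau=o(1),\qquad\sigma\tau\to\infty.\tag{11}$$

For $t<\tau$, write
$$\mathcal PV(e,t)=(1-u_e(t))V(e,t+1)+u_e(t)V(e+1,t+1).$$
Call $V$ *harmonic* if $V=\mathcal PV$, and *superharmonic* if $V\ge\mathcal PV$. If $V$ vanishes at $e=1$ and $e=n+1$, then
$$\sum_eV(e,t+1)\hat\rho_e(t+1)=\sum_e\mathcal PV(e,t)\rho_e(t).\tag{12}$$

**Step 1: (Mixing is at most diffusive)** For an integer $x\in[n/2,n]$, define a backward walk, independent of $\zeta$, as follows. Set $X_\tau=x$. Given $X_{t+1}=y$, let $X_t=y-1$ with probability $u_{y-1}(t)$, and $X_t=y$ otherwise. The function $G_x(e,t)=\mathbb P(X_t\le e)$ is harmonic and nondecreasing in $e$.

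Let $X,X'$ be independent walks from $x,x'$, and put $d=\mathbb E|X_0-X_0'|$. We claim that
$$\rho_\circ d\le2|x-x'|+3\sqrt\tau.\tag{13}$$

Summing (3) along the walk, with $e_t=X_{t+1}-1$, gives
$$\sum_{e<x}\rho_e(\tau)-\omega\tau=\rho_\circ(X_0-1)+\sum_{t<\tau}\big(X_{t+1}-X_t-u_{e_t}(t)\big)\rho_{e_t}(t)+\sum_{t<\tau}\sum_{e<X_{t+1}}\xi_e(t).$$
For fixed $\zeta\in\Omega$, the middle term is a martingale in reversed time with variance at most $\tau/4$. Subtract the same identity for $X'$, and let $Z$ be the difference of the last terms. On $\Omega$ we obtain
$$\rho_\circ d\le|x-x'|+\sqrt\tau+\mathbb E\big[\,|Z|\mid\zeta\,\big].\tag{14}$$

The probability that exactly one of $X_t,X'_t$ exceeds $e$ is $\pi=G_x+G_{x'}-2G_xG_{x'}$. This function is superharmonic, because two nondecreasing functions have nonnegative covariance. By (12),
$$\sum_e\pi(e,t)\,\mathbb E\rho_e(t)\le\rho_\circ\sum_e\pi(e,0)=\rho_\circ d.$$
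Since $g_e(t)^2\le\hat\rho_e(t+1)$, it follows that $\mathbb EZ^2\le\sigma^2\tau\rho_\circ d$.

Average (14) over $\Omega$. Its last term becomes at most
$$\frac{\sigma\sqrt{\tau\rho_\circ d}}{p_0}\le\frac{\rho_\circ d}2+\frac{\sigma^2\tau}{2p_0^2}.$$
By (11), $\sigma^2\tau=o(\sqrt\tau)$, and (13) follows.

**Step 2: (Many good tubes)** Let $I=\lfloor n/(3W)\rfloor$ and $x_i=\lceil n/2\rceil+iW$. For $1\le i\le I$, set $V_i=G_{x_{i-1}}-G_{x_i}$. This function is harmonic and equals the indicator of $[x_{i-1},x_i)$ at time $\tau$. Hence $V_i\ge0$ and $\sum_iV_i\le1$. Define
$$\mu_i=\sum_eV_i(e,0),\qquad A_i=\sum_{t=1}^\tau\sum_eV_i(e,t).$$

The number $\mu_i$ is the difference of the mean endpoints of two walks. So $\mu_i\le5W/\rho_\circ$ by (13). Also $\sum_i\mu_i\ge IW-\tau\ge IW/2$, because $IW\ge n/4$. Thus at least $\rho_\circ I/20$ indices have $\mu_i\ge W/4$.

Since $\sum_iA_i\le n\tau\le4IW\tau$, at most $\rho_\circ I/40$ indices have $A_i>160W\tau/\rho_\circ$. We obtain a set $\mathcal I$ of at least $\rho_\circ I/40\ge n^{1/3}$ indices with
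$$\mu_i\ge W/4,\qquad A_i\le160W\tau/\rho_\circ.$$

Finally, $V_i(1-V_i)\le G_{x_{i-1}}(1-G_{x_{i-1}})+G_{x_i}(1-G_{x_i})$. Applying (13) with $x=x'$ gives
$$\rho_\circ\sum_eV_i(1-V_i)(e,0)\le3\sqrt\tau.\tag{15}$$

**Step 3: (An undetectable bias)** Let $\theta=D/(\sigma\tau)=o(1)$. For $i\in\mathcal I$, let $\mathbb P_i$ have density
$$\mathcal L_i=\prod_{t<\tau,\ e\ge2}\big(1+\theta V_i(e,t+1)\zeta_e(t)\big).$$
Under $\mathbb P_i$ these variables remain independent, with means $\theta V_i(e,t+1)$.

We have $\mathbb E\mathcal L_i\mathcal L_j\le\exp(\theta^2\langle V_i,V_j\rangle)$, where the inner product is over times $1,\dots,\tau$. Also $\sum_j\langle V_i,V_j\rangle\le A_i$. Since $e^x-1$ is superadditive on $[0,\infty)$,
$$\operatorname{Var}\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathcal L_i\Big)\le n^{-1/3}\max_{i\in\mathcal I}e^{\theta^2A_i}.$$
By (11),
$$\theta^2A_i\le\frac{320D^2C_3}{\rho_\circ\sigma^2\sqrt\tau}\le\frac L6$$
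for a large constant $C_2$. Therefore
$$\mathbb P(\Omega)\le\max_{i\in\mathcal I}\mathbb P_i(\Omega)+n^{-1/12}.\tag{16}$$

**Step 4: (The bias causes congestion)** Fix $i\in\mathcal I$, write $V=V_i$, and set
$$Y_t=\sum_eV(e,t)\rho_e(t),\qquad Q_t=\sum_eV(1-V)(e,t)\,\rho_e(t).$$
The function $V(1-V)$ is superharmonic by concavity. By (12) and $g_e(t)\le\hat\rho_e(t+1)$,
$$Y_{t+1}=Y_t+\frac D\tau\sum_eV(e,t+1)^2g_e(t)+N_t,\qquad Q_{t+1}\le\Big(1+\frac D\tau\Big)Q_t+N_t'.$$
Here $N_t$ and $N'_t$ are martingale differences under $\mathbb P_i$. Each sequence has total variance at most $\sigma^2B^2A_i=o(\tau)$.

By Doob's inequality, with $\mathbb P_i$-probability $1-o(1)$, all partial sums of $N_t$ and of $(1+D/\tau)^{-t-1}N_t'$ are at most $\sqrt\tau$ in absolute value. On this event, (15) and the choice of $C_3$ give, for all $t\le\tau$,
$$Y_t\ge Y_0-\sqrt\tau\ge\frac{\rho_\circ W}8,\qquad Q_t\le4e^D\sqrt\tau\le\frac{a\rho_\circ W}{32}.$$

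Harmonicity gives $1-V(e,t)\ge u_e(t)(1-V(e+1,t+1))$. Using $x^2\ge1-2(1-x)$, we get $u_e(t)V(e+1,t+1)^2\ge a-2(1-V(e,t))$. The left side is nonnegative and $0\le V\le1$, so
$$u_e(t)V(e+1,t+1)^2\ge aV(e,t)-2V(1-V)(e,t).$$

On $\Omega$ we have $g_{e+1}=u_e\rho_e$, and hence
$$Y_\tau\ge\frac D\tau\sum_{t<\tau}(aY_t-2Q_t)\ge\frac{Da\rho_\circ W}{16}=2W.$$
But $Y_\tau$ is the total density of $W$ segments, so $Y_\tau\le W$ on $\Omega$. Thus $\mathbb P_i(\Omega)=o(1)$ uniformly in $i$. By (16), this contradicts $\mathbb P(\Omega)\ge p_0$. ∎

### Proof of Theorem IV.1

The rule below commutes with positive scaling of the loads, so assume $s=1$. Set
$$J=\lceil\log_2n\rceil+1,\qquad\Lambda=\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad D=\lceil\log_2L\rceil.$$
The second coordinate of $\mathbb R^2$ is time. Place the load $\eta(i,k)$ at the point $y=(i-1,k)$ and denote it by $\eta_y$.

**Step 1: (Directional kernels)** Fix a smooth probability density $\varphi$ with compact support in $(0,1)\times(1/2,1)$, and let $\varphi_j(z)=4^{-j}\varphi(2^{-j}z)$. The field
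$$K(z)=\int_1^2z\,\varphi(z/x)\,x^{-3}\,dx$$
has compact support in positive time and satisfies $\operatorname{div}K=\varphi_0-\varphi_1$.

For a unit vector $\theta$ with nonnegative time component, define
$$K^\theta(z)=\int_0^\Lambda\Big[\Big(1-\frac x\Lambda\Big)(\varphi_0-\varphi_1)(z-x\theta)\,\theta+\frac1\Lambda K(z-x\theta)\Big]dx.$$
Integration by parts gives $\operatorname{div}K^\theta=\varphi_0-\varphi_1$. The support of $K^\theta$ lies in positive time, within distance $C$ of the line segment from $0$ to $\Lambda\theta$.

For fixed $z$, the integrand vanishes outside an $x$-interval of bounded length. Hence $K^\theta$ and its first two derivatives are bounded by $C$, and
$$|K^\theta\cdot\theta^\perp|\le C/\Lambda.$$
The rescaled kernel $K_j^\theta(z)=2^{-j}K^\theta(2^{-j}z)$ has divergence $\varphi_j-\varphi_{j+1}$.

**Step 2: (The causal field)** At level $j<J$, tile the plane from the origin by half-open squares of side $\Lambda2^j$, and keep those that contain a load point. Let $c_Q$ be the lower left corner of a square $Q$. Define, from coarse to fine levels,
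$$V_Q(z)=\sum_{y\in Q}\eta_yK_j^{\theta_Q}(z-y),\qquad V_j=\sum_{Q\text{ at level }j}V_Q,\qquad U_j=\sum_{j\le i<J}V_i.$$
The direction $\theta_Q$ is a unit vector orthogonal to $U_{j+D}(c_Q)$, with nonnegative time component and a fixed rule for ties. Empty sums are zero.

The kernels are supported in positive time. By induction over the levels, the fields at any point depend only on strictly earlier loads. In particular, $\theta_Q$ is known before any load in $Q$ is revealed.

The bump $\varphi_J$ vanishes up to time $n$. So on $[0,n]^2$ we have $\operatorname{div}U_0=\sum_y\eta_y\varphi(\cdot-y)$.

Let $r(i,k)$ be the upward flux of $U_0$ through $[i-1,i]\times\{k\}$. Let $\tilde q(i,k)$ be its rightward flux through $\{i\}\times[k,k+1]$, and set $q(i,k)=\tilde q(i,k)-\tilde q(0,k)$. These quantities are causal as required, and the divergence theorem gives (4). It remains to bound $U_0$.

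**Step 3: (Joint estimates over the levels)** Suppose that coefficients $h_y$ are predictable and satisfy $\sum_yh_y^2\le S^2$ surely. Iterating the hypothesis gives
$$\mathbb P\Big(\Big|\sum_yh_y\eta_y\Big|>xS\Big)\le2e^{-x^2/2}.\tag{17}$$

Fix $z\in[0,n]^2$. At level $j$, only the $O(1)$ squares within distance $C\Lambda2^j$ of $z$ can contribute. For each of them, the array $y\mapsto K_j^{\theta_Q}(z-y)$ has at most $C\Lambda4^j$ nonzero entries, each of size at most $C2^{-j}$.

The inner product of the magnitudes of two such arrays, at levels $j$ and $j'$, is therefore at most $C\Lambda2^{-|j-j'|}$. For the components along the respective $\theta_Q^\perp$, it is at most $C\Lambda^{-1}2^{-|j-j'|}$.

Thus (17) applies with $S^2=C\Lambda$ to every fixed unit linear functional of the vector $(V_Q(z))_Q$. It applies with $S^2=C/\Lambda$ to those of $(V_Q(z)\cdot\theta_Q^\perp)_Q$. Both vectors have dimension $O(L)$, so their unit spheres have $1/2$-nets of size $e^{O(L)}$. It also applies to each entry of $\nabla V_j(z)$, with $S^2=C\Lambda4^{-j}$.

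Taking $x=C\sqrt L$, we find that with probability $1-O(n^{-11})$,
$$\sum_Q|V_Q(z)|^2\le C\Lambda L,\qquad\sum_Q(V_Q(z)\cdot\theta_Q^\perp)^2\le\frac{CL}\Lambda,\qquad|\nabla U_j(z)|\le C2^{-j}\sqrt{\Lambda L}\quad\text{for all }j.\tag{18}$$

Take a union over a grid of mesh $n^{-4}$. With probability $1-O(1/n)$ we also have $|\eta_y|\le n$ for all $y$. The two vectors and the gradients are then $O(n^3)$-Lipschitz in $z$. Hence (18) holds on all of $[0,n]^2$, with a larger $C$.

**Step 4: (Use of orthogonality)** Fix $z$ and let $A=\max_j|U_j(z)|$. At this point,
$$|U_j|^2-|U_{j+1}|^2=|V_j|^2+2\sum_{i=1}^{D-1}V_j\cdot V_{j+i}+2V_j\cdot U_{j+D},$$
where $V_i=0$ for $i\ge J$. By (18), the absolute values of the first two terms sum over $j$ to at most $CD\Lambda L$.

For a contributing square $Q$ at level $j$, we have $U_{j+D}(c_Q)\cdot\theta_Q=0$ and $|z-c_Q|\le C\Lambda2^j$. The gradient bound gives
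$$|U_{j+D}(z)\cdot\theta_Q|\le C\Lambda2^{-D}\sqrt{\Lambda L}\le C\sqrt\Lambda.$$
Consequently,
$$|V_Q\cdot U_{j+D}|\le A\,|V_Q\cdot\theta_Q^\perp|+C\sqrt\Lambda\,|V_Q|.$$

Sum over the $O(L)$ contributing squares, using Cauchy–Schwarz and (18). This gives
$$A^2\le CD\Lambda L+CAL/\sqrt\Lambda.$$
Hence $A\le C(\sqrt{D\Lambda L}+L/\sqrt\Lambda)\le CL^{3/4}(\log L)^{1/4}$. ∎

### Proof of Lemma V.1

Condition on $\mathcal F_{t_0}$. Let $V=\mathcal PV$ on $[t_0,t_1)$, with $V(\cdot,t_1)=h$ and $V(n+1,\cdot)=0$. Then
$$\langle h,\rho(t_1)-m(t_1)\rangle=\sum_{t_0\le t<t_1}\sum_eV(e,t+1)\xi_e(t).$$
By Hoeffding's lemma, it suffices to bound $\sum_t|V(\cdot,t+1)|^2$ by $C\min\{R|h|^2,\sqrt R\,|h|_1^2\}$.

The energy $E_t=\sum_em_e(t)V(e,t)^2$ is comparable to $|V(\cdot,t)|^2$. Direct expansion gives
$$E_{t+1}-E_t=\omega V(1,t+1)^2+\sum_em_e(t)u_e(t)(1-u_e(t))\big(V(e+1,t+1)-V(e,t+1)\big)^2.$$
Thus $E_t\le E_{t_1}\le|h|^2$, which gives the first bound.

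For the second, let $|h|_1=1$. The sum $\sum_em_e(t)|V(e,t)|$ is nondecreasing in $t$, so $|V(\cdot,t)|_1\le C$. Any sequence $V$ that vanishes at $n+1$ satisfies
$$|V|_\infty^2\le2|V||\nabla V|,\qquad|V|^2\le|V|_1|V|_\infty,$$
where $\nabla$ is the discrete gradient. Hence $|V|^6\le4|V|_1^4|\nabla V|^2$.

The energy identity now gives $E_t\le E_{t+1}-cE_{t+1}^3$. So $E_t^{-2}\ge E_{t+1}^{-2}+2c$ whenever $E_t>0$. It follows that $E_t\le C(1+t_1-t)^{-1/2}$, and summing over $t$ completes the proof. ∎

### Proof of Proposition V.1

**Step 1: (The prediction stays near the nominal state)** Consider an epoch $k$ in which the policy has not aborted. By (4), a complete block $i$ contributes $q(i,k)-q(i-1,k)$ to (5). These contributions telescope, and an incomplete block contributes at most $3\Delta$ in absolute value. So $|f_e^*-\omega|\le4\Delta$.

By (6), the quantity $m^k_e-d_{e-1}+d_e$ changes by $f^*_{e-1}-f_e^*$ in each slot. Induction over slots and epochs gives, for $t=kR+j$ with $0\le j\le R$,
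$$m^k_e(t)=\Big(1-\frac jR\Big)\big(\rho_e^*(k)+\chi_e(k)\big)+\frac jR\,\rho_e^*(k+1)+d_{e-1}(t)-d_e(t).$$

If $|d(t)|_\infty\le\Delta$, it follows that $|m^k_e(t)-\rho_\circ|\le4\Delta$. For small $\Delta$, the prediction then lies in $[\rho_\circ/2,1]$. The ratio rounded in Step 3 of the policy is within $C\Delta$ of $v$, so it lies in $[a,b]$. Therefore $|d_e(t+1)|\le\Delta m^k_e(t)\le\Delta$.

By induction, until an abort,
$$|m^k_e(t)-\rho_\circ|\le4\Delta,\qquad|u_e(t)-v|\le C\Delta.\tag{19}$$

**Step 2: (No abort occurs)** Lemma V.1 applies in every epoch before an abort. Its second bound, with a union over segments and times, shows that with probability $1-O(1/n)$,
$$|\rho_e(t)-m_e^k(t)|\le C\sigma R^{1/4}L^{1/2}\tag{20}$$
throughout these epochs, endpoints included.

Next, $\langle h,\eta(\cdot,k)\rangle=\langle\tilde h,\chi(k)\rangle$, where $\tilde h=h_i/R$ on block $i$. Since $|\tilde h|^2\le|h|^2/R$, the first bound of Lemma V.1 verifies the hypothesis of Theorem IV.1 with $s=C\sigma$. The filtration is $\mathcal G_0=\mathcal F_0$ and $\mathcal G_k=\mathcal F_{(k-1)R}$ for $k\ge1$. The zero loads after an abort satisfy the hypothesis trivially. Thus, with probability $1-O(1/n)$,
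$$|r|_\infty,\ |q|_\infty\le C\sigma L^{3/4}(\log L)^{1/4}.\tag{21}$$

For a small enough constant $c$ in Theorem II.1(ii), the right sides of (20) and (21), and also $\sigma B$, are at most $\Delta$. On the intersection of the two events there can then be no first abort. By (19) and (20),
$$|\rho_e(t)-\rho_\circ|\le5\Delta,\qquad|u_e(t)-v|\le C\Delta,\qquad|\kappa_e(t)-1|\le\Delta$$
everywhere.

By Assumption II.1, the constraints (2) are strict at $(\rho_\circ,v,1)$. They therefore hold for small $\Delta$. On this event the truncated system coincides with (1). ∎
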